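\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cen}{\mathtt{Cen}}
\newcommand{\Var}{\mathtt{Var}}
\newcommand{\KM}{\mathtt{KM}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}

\title{Pivot and Merge: A $(\rho+2)$-Approximation Framework for Fair $k$-Means
and $k$-sparse Wasserstein Barycenter Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness is now a standard requirement when clustering is applied to data about people. In Euclidean \emph{fair $k$-means}, each of $m$ groups must occupy a share of every cluster that lies between two given bounds. Given a $\rho$-approximation for vanilla $k$-means, Song et al.\ obtained the ratio $1+4\rho+O(\epsilon)$ for fractional solutions. Cheng et al.\ improved it to $1+2\rho+\epsilon$, and showed that every ratio below $3$ is NP-hard, even on the line. We give a ``Pivot and Merge'' framework with ratio $\rho+2$ in every dimension, where the additive $2$ is optimal unless P${}={}$NP. It solves one convex quadratic program and calls the $k$-means algorithm once. For disjoint groups, its output can be made integral with violation less than $1$. For the \emph{$k$-sparse Wasserstein Barycenter} problem, and for \emph{strictly fair $k$-means} with no violation, the ratio improves to $\rho+2-2/m$ for $m\ge4$, to $\rho+25/18$ for $m=3$, and to $\rho+5/4$ for $m=2$. Finally, in every fixed dimension we obtain a constant ratio strictly below $3$ for arbitrary fairness bounds, provided that the groups are disjoint or that their number is fixed.
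\end{abstract}

\section{Introduction}
\label{sec-intro}

Clustering is a basic tool of data analysis, and $k$-means is its most common formulation. One is given $n$ points in $\R^d$ and asks for at most $k$ centers that minimize the total squared distance from the points to their centers. When the points describe people, the composition of the clusters also matters, and this concern has led to a large literature on \emph{fair} clustering.

This paper is about \textbf{$(\alpha,\beta)$-fair $k$-means}, a model due to \citet{chierichetti} and \citet{bera}. The points belong to $m$ groups, and the share of the $i$-th group in every cluster must lie in $[\beta_i,\alpha_i]$. The usual approach computes a fair fractional solution with the help of a $\rho$-approximate vanilla $k$-means algorithm, and then rounds it with a small additive violation of the bounds. In this way \citet{bera} obtained the ratio $(2+\sqrt\rho)^2$, and the ``Relax and Merge'' framework of \citet{song} obtained $1+4\rho+O(\epsilon)$. The best previous result that we know of is the ratio $1+2\rho+\epsilon$ of \citet{cheng}, which is $3+O(\epsilon)$ in fixed dimension. They also proved that the ratio $3-\delta$ is NP-hard for every $\delta>0$, even for $d=1$, when arbitrarily many overlapping groups are allowed. In the \emph{strictly fair} case, all groups must be equally represented in every cluster. Here solutions with no violation were known with ratios $(2+\sqrt\rho)^2$ \citep{bohm} and $2+6\rho$ \citep{song}, and with ratio $5.5\rho+1$ for two groups \citep{schmidt}.

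A related task is the \textbf{$k$-sparse Wasserstein Barycenter (WB)} problem. The barycenter of \citet{agueh} averages $m$ distributions with respect to optimal transport, and the sparse version limits its support to $k$ points. This version is NP-hard \citep{bp}. It is a weighted special case of fractional fair $k$-means, and its known ratios have followed the same sequence: $(2+\sqrt\rho)^2$ \citep{yang}, $1+4\rho+O(\epsilon)$ \citep{song}, and $1+2\rho+\epsilon$ \citep{cheng}.

\textbf{Why does merging cost $2\rho$?}
Relax and Merge first divides the data into many small fair clusters, of total cost about $\OPT$, and then runs $k$-means on their centroids. The two sources of error in this plan are of different kinds. First, the centroids may be displaced systematically away from the optimal centers. \citet{cheng} removed this error by adding a quadratic \emph{drift} penalty to the relaxation. Second, even without drift, the centroids are scattered around the input points. Their optimal $k$-means cost can then be $2\OPT$, and the subroutine multiplies all of it by $\rho$.

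\textbf{Our key ideas and main results.}
We pay for the scattering before the subroutine is called. Our relaxation has one fair cluster for each input point, which we call its \emph{pivot}. These clusters may cost $2\OPT$ in total, so they are worse than those used before. In exchange, the drift is now the entire distance between a centroid and its pivot, and once it is penalized, the subroutine is charged only $\rho\cdot\OPT$. The drift penalty, and its use through first-order optimality, are taken from \citet{cheng}. We obtain the following results, summarized in Table~\ref{tab}.
\begin{enumerate}
\item Fair $k$-means has a $(\rho+2)$-approximation for arbitrary groups and arbitrary dimension (Theorem~\ref{thm-main}). In high dimension, $\rho=4+\epsilon$ gives $6+\epsilon$, where the previous bound gives $9+O(\epsilon)$. No candidate set of centers is needed. For disjoint groups, the violation after rounding drops from $2$ to less than $1$.
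\item Taking the pivots from a single group gives a smaller ratio for $k$-sparse WB (Theorem~\ref{thm-wb}), and for strictly fair $k$-means with no violation (Theorem~\ref{thm-strict}). For two groups in fixed dimension, both ratios are $2.25+\epsilon$.
\item As $\rho\to1$, Theorem~\ref{thm-main} meets the lower bound $3$ of \citet{cheng}. We show that in fixed dimension this barrier can be broken for disjoint groups, however many there are, and for any fixed number of overlapping groups (Theorem~\ref{thm-below}). The gain that we prove here is very small, and its significance is qualitative.
\end{enumerate}

\begin{table}[h]
\centering
\caption{Approximation ratios, with additive $O(\epsilon)$ terms omitted. Here $\kappa_2=5/4$, $\kappa_3=25/18$, and $\kappa_m=2-2/m$ for $m\ge4$. The constant $c>0$ depends on $d$, and also on $m$ if the groups overlap.}
\label{tab}
\begin{tabular}{lccl}
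\toprule
\textbf{Algorithms}&\textbf{Ratio}&\textbf{Fixed dimension}&\textbf{Setting}\\
\midrule
\citet{bera}&$(2+\sqrt\rho)^2$&$9$&general\\
\citet{song}&$1+4\rho$&$5$&general, and $k$-sparse WB\\
\citet{cheng}&$1+2\rho$&$3$&general, and $k$-sparse WB\\
Theorem~\ref{thm-main}&$\rho+2$&$3$&general, and $k$-sparse WB\\
Theorem~\ref{thm-wb}&$\rho+\kappa_m$&$1+\kappa_m$&$k$-sparse WB\\
Theorem~\ref{thm-below}&--&$3-c$&disjoint groups, or fixed $m$\\
\midrule
\citet{schmidt}&$5.5\rho+1$&$6.5$&strict, no violation, $m=2$\\
\citet{bohm}&$(2+\sqrt\rho)^2$&$9$&strict, no violation\\
\citet{song}&$2+6\rho$&$8$&strict, no violation\\
Theorem~\ref{thm-strict}&$\rho+\kappa_m$&$1+\kappa_m$&strict, no violation\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Other related works.}
In fixed dimension, vanilla $k$-means has a PTAS \citep{ckm,frs}, and the one of \citet{frs} also handles weighted points. In arbitrary dimension, the ratio $4+\epsilon$ was obtained by \citet{charikar} and \citet{byrka}; see \citet{anand} for subsequent work. Several of our ingredients have precedents. The matrix that encodes an optimal clustering in Section~\ref{sub-fair} is the one behind the semidefinite relaxation of \citet{peng}. The factor $2$ lost by using input points as centers appears, for barycenters, in \citet{borgwardt}. Both \citet{bohm} and \citet{song} try each group as a reference for the others. Averaging the transport destinations of each reference point is used by \citet{lindheim} for barycenters without a sparsity constraint.

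\section{Preliminaries}
\label{sec-pre}

\textbf{Notations.}
The input $P=\bigcup_{i=1}^mP^{(i)}$ consists of $n$ points of $\R^d$. Different points may have the same location, and the groups $P^{(i)}$ may overlap. Let $\Delta$ be the largest number of groups that contain a common point. Each point has a weight $w(p)>0$, and all weights are $1$ whenever we discuss integral solutions. All input numbers are rational. The dimension is part of the input, except in Section~\ref{sec-below}.

A \emph{cluster} is a vector $x\in\R_{\ge0}^P$. We write $x(Q)=\sum_{p\in Q}x(p)$ and $|x|=x(P)$. For $x\neq0$, let
\[
\Cen(x)=\frac1{|x|}\sum_px(p)\,p,\qquad \Var(x)=\sum_px(p)\|p-\Cen(x)\|^2 .
\]
Zero clusters are skipped in every expression that involves centroids. A cluster is \emph{fair} if $\beta_i|x|\le x(P^{(i)})\le\alpha_i|x|$ for all $i\in[m]$. Nonnegative combinations of fair clusters are fair.

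\begin{problem}[$(\alpha,\beta)$-fair $k$-means]
\label{pro-fair}
Given $P$, $w$, $k$ and $\alpha,\beta\in[0,1]^m$, find at most $k$ fair clusters $x_j$ with $\sum_jx_j=w$, and centers $s_j\in\R^d$, that minimize $\sum_j\sum_px_j(p)\|p-s_j\|^2$. The instance is \textbf{strictly fair} if the weights are $1$, the groups are disjoint and of equal size, and $\alpha_i=\beta_i=1/m$ for all $i$.
\end{problem}

A solution exists exactly when $w$ is fair, which we assume. Solutions are \textbf{fractional} in general, and \textbf{integral} if all $x_j(p)\in\{0,1\}$. A clustering has \textbf{violation} at most $\lambda$ if $\beta_i|x_j|-\lambda\le x_j(P^{(i)})\le\alpha_i|x_j|+\lambda$ for all $i,j$.

We write $\OPT$ for the \emph{fractional} optimum. It is attained, since the centers may be restricted to the convex hull of $P$. It is at most the integral optimum, so all our bounds also hold against the latter. From now on, $(x_j,s_j)_j$ is a fixed optimal solution with $W_j:=|x_j|>0$ and $s_j=\Cen(x_j)$. We set
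\begin{equation}
\label{eq-b}
\sigma_j^2=\frac{\Var(x_j)}{W_j},\qquad b_p=\sum_j\frac{x_j(p)}{w(p)}(s_j-p).
\end{equation}
Thus $\OPT=\sum_jW_j\sigma_j^2$. The next identity is standard, and follows by expanding the square.

\begin{proposition}
\label{prop-cen}
For every cluster $x\ne0$ and $s\in\R^d$, we have $\sum_px(p)\|p-s\|^2=\Var(x)+|x|\,\|\Cen(x)-s\|^2$.
\end{proposition}

Let $\mathcal A$ be a polynomial-time $\rho$-approximation algorithm for weighted vanilla $k$-means, where $\rho\ge1$ is rational. For unit weights, Theorems~\ref{thm-main} and~\ref{thm-strict} call it only on points of equal weight. If its guarantee holds in expectation, then so do ours. We also use the fact that a convex quadratic function can be minimized exactly over a polytope in polynomial time, when the data are rational \citep{ktk}.

For discrete probability distributions $Q$ and $S$, the squared Wasserstein distance $\mathcal W^2(Q,S)$ is the minimum of $\sum_{q,s}F(q,s)\|q-s\|^2$ over all $F\ge0$ with marginals $Q$ and $S$.

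\begin{problem}[$k$-sparse WB]
\label{pro-wb}
Given discrete probability distributions $P^{(1)},\dots,P^{(m)}$ on $\R^d$, find a distribution $S$ with at most $k$ support points that minimizes $\sum_i\mathcal W^2(P^{(i)},S)$.
\end{problem}

\section{Our ``Pivot and Merge'' Framework}
\label{sec-frame}

Like Relax and Merge, our framework first builds many fair clusters and then merges them into $k$. The difference lies in the first stage. Our main result is as follows.

\begin{theorem}
\label{thm-main}
For every instance of Problem~\ref{pro-fair}, in any dimension, Algorithm~\ref{alg-main} with $\omega=w$ and $\gamma=\rho$ returns in polynomial time a fair fractional solution of cost at most $(\rho+2)\OPT$. For unit weights, this solution can be made integral in polynomial time at no extra cost. The violation is then less than $1$ for disjoint groups, and at most $4\Delta+3$ in general.
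\end{theorem}

A \emph{fair decomposition} is a finite family $\mathcal Y$ of fair clusters whose sum is $w$. To \emph{merge} $\mathcal Y$, we run $\mathcal A$ on the points $\Cen(y)$ with weights $|y|$, for $y\in\mathcal Y$, and give each $y$ entirely to a returned center nearest to $\Cen(y)$. Let $\KM(\mathcal Y)$ be the optimum of this vanilla instance, and let $\Var(\mathcal Y)=\sum_y\Var(y)$.

\begin{definition}[Pivot plan]
A \textbf{pivot plan} is a matrix $M\in\R_{\ge0}^{P\times P}$ whose columns $M(\cdot,p)$ form a fair decomposition, which we also denote by $M$. The point $p$ is the pivot of $M(\cdot,p)$. Given pivot weights $\omega\in\R^P_{\ge0}$, the \textbf{length} and the \textbf{drift} of $M$ are
\[
L(M)=\sum_{q,p}M(q,p)\|q-p\|^2,\qquad a_p(M)=\frac1{\omega(p)}\sum_qM(q,p)(q-p),
\]
with $a_p(M)=0$ if $\omega(p)=0$. The set of pivot plans with $|M(\cdot,p)|=\omega(p)$ for all $p$ is denoted by $\mathcal M(\omega)$.
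\end{definition}

We write $\langle a,a'\rangle_\omega=\sum_p\omega(p)\langle a_p,a'_p\rangle$ and $\|a\|_\omega^2=\langle a,a\rangle_\omega$. Both $L(M)$ and $a(M)$ are linear in $M$, and $\mathcal M(\omega)$ is a polytope. Hence the first step of Algorithm~\ref{alg-main} is a convex quadratic program.

\begin{algorithm}[h]
\caption{\textsc{Pivot and Merge}}
\label{alg-main}
\KwIn{An instance of Problem~\ref{pro-fair}, pivot weights $\omega$, and $\gamma>0$}
\textbf{Pivot:} Find $M\in\mathcal M(\omega)$ that minimizes $L(M)+\gamma\|a(M)\|_\omega^2$.

\textbf{Merge:} Run $\mathcal A$ on the column centroids $z_p=p+a_p(M)$ with weights $\omega(p)$. Give each column $M(\cdot,p)$ to a returned center nearest to $z_p$.

\Return{the centers and the resulting clusters}
\end{algorithm}

\subsection{Algorithm for \texorpdfstring{$(\alpha,\beta)$}{(alpha,beta)}-Fair \texorpdfstring{$k$}{k}-means}
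\label{sub-fair}

The analysis has three steps. Lemma~\ref{lem-merge} accounts for the merging. Lemma~\ref{lem-opt} compares the computed plan with any other plan. Lemma~\ref{lem-main} applies this comparison to a plan built from the optimal solution. By a \emph{routing} of $\mathcal Y$ we mean a choice of at most $k$ centers $c_j$ and of numbers $\theta_{yj}\ge0$ with $\sum_j\theta_{yj}=1$, where $c_j$ receives the cluster $\sum_y\theta_{yj}\,y$.

\begin{lemma}
\label{lem-merge}
Merging a fair decomposition $\mathcal Y$ gives a fair solution of cost at most $\Var(\mathcal Y)+\rho\,\KM(\mathcal Y)$. Every routing of $\mathcal Y$ costs at least $\Var(\mathcal Y)+\KM(\mathcal Y)$.
\end{lemma}
\begin{proof}
The clusters of a routing are nonnegative combinations of fair clusters, so they are fair. By Proposition~\ref{prop-cen}, their cost is $\Var(\mathcal Y)+\sum_{y,j}\theta_{yj}|y|\,\|\Cen(y)-c_j\|^2$. The last sum is at least $\KM(\mathcal Y)$, since splitting a point among centers is never cheaper than using the nearest one. Merging is a routing for which this sum is at most $\rho\,\KM(\mathcal Y)$.
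\end{proof}

\begin{lemma}
\label{lem-opt}
Let $M$ minimize $L+\gamma\|a\|_\omega^2$ over a convex set of pivot plans, and let $M'$ belong to this set. Write $a=a(M)$ and $a'=a(M')$. Then
\begin{equation}
\label{eq-opt}
L(M)\le L(M')+2\gamma\langle a,a'-a\rangle_\omega .
\end{equation}
If the set is $\mathcal M(\omega)$, then the output of Algorithm~\ref{alg-main} costs at most
\begin{equation}
\label{eq-master}
L(M')+2\gamma\langle a,a'\rangle_\omega-(2\gamma+1)\|a\|_\omega^2+\rho\,\KM(M).
\end{equation}
\end{lemma}
\begin{proof}
The derivative of the objective at $M$ in the direction $M'-M$ is nonnegative, which is (\ref{eq-opt}). If $M\in\mathcal M(\omega)$, then column $p$ has mass $\omega(p)$ and centroid $p+a_p$. Apply Proposition~\ref{prop-cen} to this column with $s=p$, and sum over $p$. This gives $\Var(M)=L(M)-\|a\|^2_\omega$. Now (\ref{eq-master}) follows from Lemma~\ref{lem-merge} and (\ref{eq-opt}).
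\end{proof}

\begin{lemma}
\label{lem-main}
With $\omega=w$ and $\gamma=\rho$, Algorithm~\ref{alg-main} returns a solution of cost at most $(\rho+2)\OPT$.
\end{lemma}
\begin{proof}
Consider the matrix
\[
M'(q,p)=\sum_j\frac{x_j(q)\,x_j(p)}{W_j}.
\]
Its columns are nonnegative combinations of the $x_j$, and both its row sums and its column sums equal $w$. So $M'\in\mathcal M(w)$, and in particular the program is feasible. The drift of $M'$ is the vector $b$ of (\ref{eq-b}). By Proposition~\ref{prop-cen},
\begin{equation}
\label{eq-two}
L(M')=\sum_{j,p}x_j(p)\big(\sigma_j^2+\|p-s_j\|^2\big)=2\OPT .
\end{equation}
Next, send the fraction $x_j(p)/w(p)$ of the point $z_p=p+a_p$ to $s_j$. This shows that
\[
\KM(M)\le\sum_{j,p}x_j(p)\|p+a_p-s_j\|^2=\OPT-2\langle a,b\rangle_w+\|a\|_w^2 .
\]
We substitute both bounds into (\ref{eq-master}) with $\gamma=\rho$. The terms containing $\langle a,b\rangle_w$ cancel, and what remains is $(\rho+2)\OPT-(\rho+1)\|a\|_w^2$.
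\end{proof}

\textbf{Rounding to an integral solution.}
Let all weights be $1$. \citet{bera} showed that a fair fractional assignment to given centers can be turned, in polynomial time, into an integral one with no larger cost and violation at most $4\Delta+3$. For disjoint groups we can say more. Every column of our plan has mass $1$, so every merged cluster has \emph{integer} mass. The following lemma, proved in Appendix~\ref{app-round}, therefore applies.

\begin{lemma}
\label{lem-round}
Suppose that the weights are $1$ and the groups are disjoint. A fair solution whose clusters $y$ all have integer mass can be made integral in polynomial time, with no larger cost and with violation less than $1$. If all the numbers $y(P^{(i)})$ are integers, there is no violation.
\end{lemma}

\textbf{Overall time complexity.}
Algorithm~\ref{alg-main} solves one convex quadratic program with $n^2$ nonnegative variables and $O(nm)$ further constraints. It then calls $\mathcal A$ on at most $n$ points. This takes time polynomial in the input size, including $d$ and $m$, and Theorem~\ref{thm-main} follows. For comparison, the candidate sets of \citet{cheng} have $n^{O(\rho/\epsilon)}$ points when $d$ is not fixed.

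\begin{remark}
Unless P${}={}$NP, no constant $\delta>0$ allows the ratio $\rho+2-\delta$ in Theorem~\ref{thm-main}. Together with a PTAS on the line, it would contradict the NP-hardness of every ratio below $3$ \citep[Theorem 7]{cheng}.
\end{remark}

\subsection{Extension to \texorpdfstring{$k$}{k}-sparse Wasserstein Barycenter}
\label{sub-wb}

Regard the atoms of the $m$ distributions as disjoint groups of weighted points, and set $\alpha_i=\beta_i=1/m$. A fair solution with clusters $y_j$ and centers $c_j$ is then the same as a distribution with mass $|y_j|/m$ at $c_j$, together with a transport plan to it from each $P^{(i)}$. The costs agree, so Problem~\ref{pro-wb} is a special case of Problem~\ref{pro-fair}.

\begin{theorem}
\label{thm-wb}
Let $\kappa_2=5/4$, $\kappa_3=25/18$, and $\kappa_m=2-2/m$ for $m\ge4$. The $k$-sparse WB problem with $m\ge2$ distributions has a polynomial-time $(\rho+\kappa_m)$-approximation in any dimension.
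\end{theorem}

When the proportions are prescribed exactly, one group can supply all the pivots. Let $\omega_i(p)=w(p)/\alpha_i$ for $p\in P^{(i)}$, and $\omega_i(p)=0$ otherwise. We run Algorithm~\ref{alg-main} with $\omega=\omega_i$ for each $i\in[m]$ and keep the cheapest output.

\begin{lemma}
\label{lem-group}
Suppose that the groups are disjoint, that $\alpha_i=\beta_i\ge\tau>0$ for all $i$, and that $2\gamma+1>\rho$. The cheapest of the $m$ outputs costs at most $\max\{R_1,R_2\}\cdot\OPT$, where
\[
R_1=2+\frac{\gamma^2}{2\gamma+1},\qquad
R_2=\rho+2-2\tau+\frac{\big((1-\tau)\gamma-\rho\big)^2}{2\gamma+1-\rho}.
\]
\end{lemma}
\begin{proof}
Fix $i$. Let $x_j^{(i)}$ be the restriction of $x_j$ to $P^{(i)}$. It has mass $\alpha_iW_j$, and we denote its centroid by $s_j^{(i)}$. Give each pair $(p,j)$ with $p\in P^{(i)}$ the weight $x_j(p)/\alpha_i$. These weights sum to $\omega_i(p)$ over $j$, and to $W_j$ over $p$. In this proof, norms and inner products of functions of $(p,j)$ refer to these weights. Put
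\[
u(p,j)=s_j-s_j^{(i)},\qquad v(p,j)=s_j^{(i)}-p,\qquad U_i=\|u\|^2,\qquad V_i=\|v\|^2 .
\]
The function $u$ depends only on $j$, and $v$ has mean zero for each $j$. So they are orthogonal, and
\begin{equation}
\label{eq-avg}
\sum_i\alpha_i(U_i+V_i)=\sum_i\sum_j\sum_{p\in P^{(i)}}x_j(p)\|s_j-p\|^2=\OPT .
\end{equation}

We build a comparison plan in which each pivot replaces part of its own group. With $\mathbf 1_p$ the unit mass at $p$, define for $p\in P^{(i)}$
\[
y_{p,j}=\frac{x_j}{W_j}+\tau\Big(\mathbf 1_p-\frac{x_j^{(i)}}{\alpha_iW_j}\Big),\qquad
M'(\cdot,p)=\sum_j\frac{x_j(p)}{\alpha_i}\,y_{p,j},
\]
and let all other columns be zero. The vector $y_{p,j}$ is nonnegative because $\tau\le\alpha_i$. It has the same group totals as $x_j/W_j$, so it is fair and has mass $1$. Also, $\sum_{p\in P^{(i)}}(x_j(p)/\alpha_i)\,y_{p,j}=x_j$. Hence $M'\in\mathcal M(\omega_i)$. We have
\[
\Cen(y_{p,j})-p=s_j+\tau(p-s_j^{(i)})-p=u(p,j)+(1-\tau)v(p,j),
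\]
and Proposition~\ref{prop-cen} gives
\[
\sum_qy_{p,j}(q)\|q-p\|^2=\sigma_j^2+\|p-s_j\|^2-\tau\Big(\frac{\Var(x_j^{(i)})}{\alpha_iW_j}+\|p-s_j^{(i)}\|^2\Big).
\]
Summing with the weights of the pairs, we get $L(M')=\OPT+U_i+(1-2\tau)V_i$.

Now let $M$ be the computed plan, and view its drift $a$ as a function of $(p,j)$. Write $a=\bar a+\tilde a$, where $\bar a$ is the weighted mean of $a$ over $p$ for each $j$. By orthogonality,
\[
\|a\|_{\omega_i}^2=\|\bar a\|^2+\|\tilde a\|^2,\qquad
\langle a,a(M')\rangle_{\omega_i}=\langle\bar a,u\rangle+(1-\tau)\langle\tilde a,v\rangle .
\]
Sending weight $x_j(p)/\alpha_i$ of $z_p$ to the center $s_j^{(i)}+\bar a(j)$ shows that $\KM(M)\le\|\tilde a-v\|^2$. By (\ref{eq-master}), the $i$-th output costs at most
\begin{align*}
\OPT+U_i+(\rho+1-2\tau)V_i
&+\Big[2\gamma\langle\bar a,u\rangle-(2\gamma+1)\|\bar a\|^2\Big]\\
&+\Big[2\big((1-\tau)\gamma-\rho\big)\langle\tilde a,v\rangle-(2\gamma+1-\rho)\|\tilde a\|^2\Big].
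\end{align*}
Completing the square in each bracket bounds this by $\OPT+(R_1-1)U_i+(R_2-1)V_i$. Finally, we average over $i$ with the weights $\alpha_i$, which sum to $1$, and apply (\ref{eq-avg}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-wb}]
Apply Lemma~\ref{lem-group} with $\tau=1/m$. To bound $R_1$, note that the derivative of $\gamma^2/(2\gamma+1)$ lies in $[0,1/2]$ for $\gamma\ge0$.
\begin{itemize}
\item For $m\ge4$, take $\gamma=\rho/(1-\tau)\le4\rho/3$. Then $R_2=\rho+2-2\tau$, and $R_1\le2+\frac{16}{33}+\frac23(\rho-1)\le\rho+\frac32\le R_2$.
\item For $m=3$, take $\gamma=(3\rho-1)/2$. Then $R_2=\rho+\frac43+\frac1{18\rho}\le\rho+\frac{25}{18}$, and $R_1\le\frac73+\frac34(\rho-1)\le\rho+\frac43$.
\item For $m=2$, take $\gamma=2\rho-\frac65$. Then $R_2\le\rho+1+\frac9{40}$ and $R_1\le\rho+1+\frac{16}{65}$. Both are below $\rho+\frac54$.\qedhere
\end{itemize}
\end{proof}

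\subsection{Strictly Fair \texorpdfstring{$k$}{k}-means without Violation}
\label{sub-strict}

Pivots from a single group have a second benefit, which is that the rounding becomes exact.

\begin{theorem}
\label{thm-strict}
For strictly fair $k$-means with $m\ge2$ groups, an integral solution with no violation and cost at most $(\rho+\kappa_m)\OPT$ can be computed in polynomial time.
\end{theorem}
\begin{proof}
Lemma~\ref{lem-group}, with the parameters chosen above, gives a fractional solution of this cost. Every nonzero column of a plan in $\mathcal M(\omega_i)$ has mass $m$, so it contains mass exactly $1$ of each group. All group totals of the merged clusters are therefore integers, and Lemma~\ref{lem-round} applies.
\end{proof}

\section{Going Below the Ratio 3 in Fixed Dimension}
\label{sec-below}

We now return to arbitrary bounds $\alpha$ and $\beta$.

\begin{theorem}
\label{thm-below}
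Fix $d$. Suppose that the groups are disjoint, and let $H=4$; or suppose that $m$ is fixed, and let $H=H(m)$ be the constant of Lemma~\ref{lem-repair}. Then a fair fractional solution of cost at most $(3-10^{-16}H^{-2}d^{-10})\OPT$ can be computed in polynomial time. For unit weights, it can be made integral at no extra cost with violation at most $4\Delta+3$.
\end{theorem}

In particular, $k$-sparse WB in fixed dimension has a ratio below $3$ that does not depend on $m$. We have not optimized the constant. Throughout this section we scale the weights so that $|w|=1$, and all drifts are taken with $\omega=w$. Algorithm~\ref{alg-below} solves two convex quadratic programs of polynomial size.

\begin{algorithm}[h]
\caption{\textsc{Capped and Paired Pivots}}
\label{alg-below}
\KwIn{An instance of Problem~\ref{pro-fair} with $|w|=1$}
\textbf{Capped pivots:} Minimize $L(M)+\|a(M)\|_w^2$ over the pivot plans with $|M(\cdot,p)|\le\frac65w(p)$ for all $p$. Let $\mathcal Y_1$ consist of the columns of the minimizer.

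\textbf{Paired pivots:} Consider the arrays $X\in\R_{\ge0}^{P\times P\times P}$ that are symmetric in all three arguments and whose columns $X(\cdot,p,p')$ form a fair decomposition. Minimize $L(M)+\|a(M)\|_w^2$, where $M(q,p)=\sum_{p'}X(q,p,p')$. Let $\mathcal Y_2$ consist of the columns of the minimizing $X$.

\textbf{Merge:} Merge $\mathcal Y_1$ and $\mathcal Y_2$ separately.

\Return{the cheaper of the two solutions}
\end{algorithm}

Let $C_t=\Var(\mathcal Y_t)+\KM(\mathcal Y_t)$ for $t=1,2$. By Lemma~\ref{lem-merge}, the output costs at most $\rho\min\{C_1,C_2\}$. Which program succeeds depends on the mean radii of the optimal clusters. Define
\[
\ell_j=\frac1{W_j}\sum_px_j(p)\|p-s_j\|,\qquad\Lambda=\sum_jW_j\ell_j^2 .
\]
If $\Lambda$ is small, most of the optimal cost comes from a few distant points, and the first program can avoid using them as pivots.

\begin{lemma}
\label{lem-cap}
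$C_1\le2.7\,\OPT+7.2\,\Lambda$.
\end{lemma}
\begin{proof}
Restrict $x_j$ to the points with $\|p-s_j\|\le6\ell_j$, and rescale the result to mass $W_j$. Call it $y_j$. Markov's inequality gives $y_j\le\frac65x_j$. So $M'(q,p)=\sum_jx_j(q)y_j(p)/W_j$ is feasible for the first program, and
\[
L(M')=\sum_{j,p}y_j(p)\big(\sigma_j^2+\|p-s_j\|^2\big)\le\OPT+\sum_{j,p}\tfrac65x_j(p)\cdot6\ell_j\|p-s_j\|=\OPT+7.2\,\Lambda .
\]
Its drift $a'$ satisfies $a'_p-b_p=\sum_j(y_j(p)-x_j(p))(s_j-p)/w(p)$. Since $|y_j(p)-x_j(p)|\le x_j(p)$, Jensen's inequality gives $\|a'-b\|_w^2\le\OPT$.

Let $M$ be the minimizer and $a$ its drift. Route the fraction $x_j(p)/w(p)$ of column $p$ to $s_j$. We expand $q-s_j=(q-p)+(p-s_j)$, use the cap on the column masses, and then apply (\ref{eq-opt}):
\[
C_1\le L(M)-2\langle a,b\rangle_w+\tfrac65\OPT
\le L(M')+\tfrac65\OPT+2\langle a,a'-b\rangle_w-2\|a\|_w^2 .
\]
The last two terms sum to at most $\frac12\|a'-b\|_w^2\le\frac12\OPT$.
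\end{proof}

\textbf{The paired program.}
Let $X$ be its minimizer, with plan $M$ and drift $a$. We regard $X$ as the distribution of a random triple $(\bq,\bp,\bp')$, in which each point has distribution $w$. Given the triple, label $\bp,\bp',\bq$ independently by $J,J',J''$, where a point $p$ receives label $j$ with probability $x_j(p)/w(p)$. The three labeled points are exchangeable, and $\PP(J=j)=W_j$. We write $\PP_j$ and $\E_j$ for conditioning on $J=j$.

Let $Z=\E[\bq\mid\bp,\bp']$, which is a symmetric function of $\bp$ and $\bp'$. Its distribution is the weighted set of centroids of $\mathcal Y_2$, and $\Var(\mathcal Y_2)=\E\|\bq-Z\|^2$. By Proposition~\ref{prop-cen},
\begin{equation}
\label{eq-gamma}
C_2=\E\|\bq-s_J\|^2-\Gamma,\qquad\text{where}\quad\Gamma:=\E\|Z-s_J\|^2-\KM(\mathcal Y_2)\ge0 .
\end{equation}
For each optimal cluster, define
\[
\eta_j=\PP_j(J'\ne j)=\PP_j(J''\ne j),\quad
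\mu_j=\E_j\|Z-s_j\|,\quad
\delta_j=\E_j\|a_{\bp}\|,\quad
r_j=\big(\E_j\|\bq-s_j\|^2\big)^{1/2}.
\]
We have $\E[Z\mid\bp,J]=\E[\bq\mid\bp,J]=\bp+a_{\bp}$. Jensen's inequality therefore gives
\begin{equation}
\label{eq-jensen}
\ell_j\le\mu_j+\delta_j,\qquad\sum_jW_j\delta_j^2\le\|a\|_w^2 .
\end{equation}

The number $\eta_j$ measures how much the computed columns leak out of the $j$-th optimal cluster. If it is large, many columns have a choice between two centers, and merging becomes cheaper (Lemma~\ref{lem-leak}). If it is small, the columns cut $x_j$ into two nearly fair parts. We repair them into exactly fair parts (Lemma~\ref{lem-repair}), and these give a better comparison plan (Lemma~\ref{lem-split}). The repair is the only step that uses the assumption on the groups. The three lemmas are proved in Appendix~\ref{app-proofs}.

\begin{lemma}
\label{lem-leak}
$\sum_jW_j\eta_j^2\mu_j^2\le5\cdot10^5\,d^6\,\Gamma$.
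\end{lemma}

\begin{lemma}
\label{lem-repair}
There is a constant $H=H(m)\ge1$ with the following property. Let $x,f,g$ be fair clusters, and let $0\le y\le x$. Then there is $0\le y'\le x$ such that $y'$ and $x-y'$ are both fair, and
\[
\|y'-y\|_1\le H\big(\|y-f\|_1+\|x-y-g\|_1\big).
\]
For disjoint groups, one can take $H=4$ for every $m$.
\end{lemma}

\begin{lemma}
\label{lem-split}
Each $x_j$ is the sum of two fair clusters $y_{j1},y_{j2}$ such that $G_j:=\sum_{t=1}^2|y_{jt}|\,\|\Cen(y_{jt})-s_j\|^2$ satisfies
\[
\frac{\ell_j}{2d}\le\sqrt{G_j/W_j}+\delta_j+\sqrt{\eta_j}\,r_j+\sqrt{2H\eta_j}\,\sigma_j .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm-below}]
If $\Lambda\le\OPT/36$, then $C_1\le2.9\,\OPT$ by Lemma~\ref{lem-cap}. Suppose that $\Lambda>\OPT/36$. Take the clusters of Lemma~\ref{lem-split}, let $G=\sum_jG_j$, and define
\[
X'(q,p,p')=\sum_{j,t:\,y_{jt}\ne0}\frac{y_{jt}(q)\,y_{jt}(p)\,y_{jt}(p')}{|y_{jt}|^2}.
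\]
This array is feasible for the paired program. Let $M'$ be its plan and $a'$ its drift. The computation in (\ref{eq-two}) and Proposition~\ref{prop-cen} give $L(M')=2\sum_{j,t}\Var(y_{jt})=2\OPT-2G$. Moreover,
\[
a'_p-b_p=\sum_{j,t}\frac{y_{jt}(p)}{w(p)}\big(\Cen(y_{jt})-s_j\big),
\]
so $\|a'-b\|_w^2\le G$ by Jensen's inequality. Since $\bq$ and $J$ are independent given $\bp$, inequality (\ref{eq-opt}) yields
\begin{align*}
\sum_jW_jr_j^2=\E\|\bq-s_J\|^2&=L(M)+\OPT-2\langle a,b\rangle_w\\
&\le3\OPT-2G+2\langle a,a'-b\rangle_w-2\|a\|_w^2\\
&\le3\OPT-G-\|a\|_w^2 .
\end{align*}
By (\ref{eq-gamma}), it follows that $C_2\le3\OPT-D$, where $D=G+\|a\|_w^2+\Gamma$.

It remains to bound $D$ from below. Let $\eta=1/(5760Hd^2)$. By (\ref{eq-jensen}) and Lemma~\ref{lem-split}, respectively,
\[
\ell_j^2\le
\begin{cases}
2\eta^{-2}\eta_j^2\mu_j^2+2\delta_j^2&\text{if }\eta_j>\eta,\\[2pt]
16d^2\big(G_j/W_j+\delta_j^2+\eta r_j^2+2H\eta\sigma_j^2\big)&\text{if }\eta_j\le\eta.
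\end{cases}
\]
Multiply by $W_j$ and sum over $j$. Using Lemma~\ref{lem-leak} and $\sum_jW_jr_j^2\le3\OPT$, we obtain
\[
\Lambda\le10^6d^6\eta^{-2}\,\Gamma+16d^2\big(G+\|a\|_w^2\big)+16d^2\eta(3+2H)\OPT
\le10^6d^6\eta^{-2}D+\frac{\OPT}{72}.
\]
Since $\Lambda>\OPT/36$, this gives $D\ge\eta^2\OPT/(72\cdot10^6d^6)\ge4c\,\OPT$, where $c=10^{-16}H^{-2}d^{-10}$.

In both cases, $\min\{C_1,C_2\}\le(3-4c)\OPT$. Let $\mathcal A$ be the PTAS of \citet{frs} with $\rho=1+c$. Then the output costs at most $(1+c)(3-4c)\OPT\le(3-c)\OPT$. The integral statement follows from the rounding of \citet{bera}.
\end{proof}

\section{Conclusion}

By attaching one fair cluster to each input point, we reduce fair $k$-means to vanilla $k$-means with an additive loss of $2$ in the ratio. This loss is optimal in general. It can be lowered for sparse barycenters and strict fairness and, in fixed dimension, whenever the groups are disjoint or few. Our results are theoretical, and we have not evaluated the algorithms experimentally. Two questions seem natural. What is the true approximation threshold for disjoint groups in fixed dimension? Is a ratio below $3$ still possible when $\Delta$ is bounded but $m$ is not?

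\appendix

\section{Omitted Proofs}
\label{app-proofs}

\begin{proof}[Proof of Lemma~\ref{lem-leak}]
Start from the assignment of $Z$ to $s_J$. No change of this assignment or of the centers can save more than $\Gamma$, by the definition of $\Gamma$. Let $t_j=\mu_j/(72d^2)$. We divide the indices into three classes, and give a separate modification for each class.

\emph{Class 1: some $j'\ne j$ has $\|s_j-s_{j'}\|\le3t_j$.}
Fix such a $j'$ for each $j$ in the class. Since $\|\cdot\|\le\|\cdot\|_1$, one of the $2d$ signed coordinate vectors $e$ has $\E_j\langle Z-s_j,e\rangle_+\ge\mu_j/(2d)$. Among the outcomes with $J=j$, keep at center $j$ only those with $\langle Z-s_j,e\rangle>0$, and move this center by $\mu_je/(2d)$. On these outcomes we save at least $W_j\mu_j^2/(4d^2)$. Send the other outcomes with $J=j$ to $s_{j'}$. On them we lose at most
\[
W_j(6t_j\mu_j+9t_j^2)\le9W_jt_j\mu_j=W_j\mu_j^2/(8d^2).
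\]
To avoid conflicts, mark every index independently with probability $1/2$, and modify $j$ only if $j$ is marked and $j'$ is not. Then no center that receives new mass is moved, so the savings add up. Taking the expectation over the marks gives
\[
\Gamma\ge\sum_{j\in\text{Class 1}}\frac{W_j\mu_j^2}{32d^2}.
\]

\emph{Class 2: $j$ is not in Class 1, and $\PP_j(J'\ne j,\ \|Z-s_j\|\le t_j)\ge\eta_j/2$.}
On this event, $\|Z-s_{J'}\|\ge2t_j$. Assign every outcome to the nearer of $s_J$ and $s_{J'}$. By symmetry $\E\|Z-s_{J'}\|^2=\E\|Z-s_J\|^2$, and hence
\[
\Gamma\ge\E\big(\|Z-s_{J'}\|^2-\|Z-s_J\|^2\big)_+\ge\sum_{j\in\text{Class 2}}\frac32W_j\eta_jt_j^2 .
\]

\emph{Class 3: all remaining $j$.}
Here $\PP_j(J'\ne j,\ \|Z-s_j\|>t_j)\ge\eta_j/2$. So there is a coordinate vector $e_j$ with
\[
\E_j\big[\,|\langle Z-s_j,e_j\rangle|\,\mathbf 1_{J'\ne j}\big]\ge\frac{\eta_jt_j}{2d}.
\]
Let $h_j(z)=\operatorname{sign}\langle z-s_j,e_j\rangle$ for $j$ in this class, and $h_j=0$ otherwise. Draw independent uniform signs $\chi_j\in\{-1,1\}$, and put
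\[
\psi=\tfrac12\big(\chi_Jh_J(Z)-\chi_{J'}h_{J'}(Z)\big)\in[-1,1].
\]
Fix the signs for the moment. The triples $(J,J',Z)$ and $(J',J,Z)$ have the same distribution, so $\E[\psi\mid Z]=0$. Multiplying the probability of each outcome by $1+\psi$ therefore preserves the distribution of $Z$, and gives a new fractional assignment of $Z$ to the centers. Its cost is $\E[(1+\psi)\|Z-s_J\|^2]$, whose average over the signs is the original cost.

In the new assignment, center $j$ receives mass at most $2W_j$. By Proposition~\ref{prop-cen}, moving it to the centroid of this mass saves at least $\|F_j\|^2/(2W_j)$, where $F_j=\E[(1+\psi)(Z-s_j)\mathbf 1_{J=j}]$. For $j$ in Class~3, since $\psi=0$ when $J=J'$, we have
\[
\big(\E_\chi\|F_j\|^2\big)^{1/2}\ge\E_\chi\big[\chi_j\langle F_j,e_j\rangle\big]
=\frac{W_j}2\,\E_j\big[\,|\langle Z-s_j,e_j\rangle|\,\mathbf 1_{J'\ne j}\big]\ge\frac{W_j\eta_jt_j}{4d}.
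\]
Averaging over the signs gives
\[
\Gamma\ge\sum_{j\in\text{Class 3}}\frac{W_j\eta_j^2t_j^2}{32d^2}.
\]

In all three bounds, the term of $j$ is at least $W_j\eta_j^2t_j^2/(32d^2)$. Adding them yields $\sum_jW_j\eta_j^2\mu_j^2\le3\cdot32\cdot72^2\,d^6\,\Gamma\le5\cdot10^5d^6\,\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-repair}]
We may assume $x\ne0$. Let $\xi=\|y-f\|_1+\|x-y-g\|_1$, $h=|y|$, and $\bar h=|x|-h$. Rescale $f$ to a fair cluster $\tilde f$ of mass $h$; if $f=0$, take $\tilde f=hx/|x|$. In both cases $\|y-\tilde f\|_1\le2\|y-f\|_1$. In the same way we get a fair $\tilde g$ of mass $\bar h$ with $\|x-y-\tilde g\|_1\le2\|x-y-g\|_1$.

Suppose that $0\le y'\le x$ and $|y'|=h$. Then $y'$ and $x-y'$ are both fair exactly when, for all $i$,
\[
y'(P^{(i)})\in B_i:=[\beta_ih,\ \alpha_ih]\cap\big[x(P^{(i)})-\alpha_i\bar h,\ x(P^{(i)})-\beta_i\bar h\big].
\]
These conditions can be met, for example by $hx/|x|$. The first interval contains $\tilde f(P^{(i)})$, and the second contains $(x-\tilde g)(P^{(i)})$. When two intervals intersect, the distance from a number to their intersection is the larger of its distances to the two intervals. So the distance $\xi_i$ from $y(P^{(i)})$ to $B_i$ satisfies
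\[
\xi_i\le|(y-\tilde f)(P^{(i)})|+|(x-y-\tilde g)(P^{(i)})|\le2\xi .
\]

Partition $P$ into \emph{types} $T$, according to the set of groups that contain a point. Any totals $Y_T\in[0,x(T)]$ are realized by some $0\le y'\le x$ with $\|y'-y\|_1=\sum_T|Y_T-y(T)|$: within each type, we only add mass or only remove it. It therefore suffices to find suitable totals.

For disjoint groups, the types are the groups, and the last display also gives $\sum_i\xi_i\le2\xi$. Move each total to the nearest point of $B_i\subseteq[0,x(P^{(i)})]$. The sum of the totals is now within $2\xi$ of $h$. Since $\sum_i\min B_i\le h\le\sum_i\max B_i$, we can restore the sum $h$ by moving totals within their intervals, all in the same direction. The overall change is at most $4\xi$.

In general, we use the theorem of \citet{hoffman}. For every real matrix $A$ there is a constant $H_A$ such that, whenever $\{Y:AY\le v\}$ is nonempty, every $Y^0$ lies within $\ell_1$-distance $H_A\|(AY^0-v)_+\|_\infty$ of this set. We apply it to the following system, which has one variable for each of the $2^m$ possible types:
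\[
0\le Y_T\le x(T),\qquad\sum_TY_T=h,\qquad\sum_{T\text{ in group }i}Y_T\in B_i\quad(i\in[m]).
\]
The numbers $\alpha,\beta,h$ and $x$ appear only on the right-hand side, so the matrix depends only on $m$. The system is feasible, and the totals of $y$ violate each constraint by at most $2\xi$. Any integer $H\ge\max\{1,2H_A\}$ therefore works.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-split}]
Translate so that $s_j=0$. Let $x=x_j/W_j$, which is the distribution of $\bp$ under $\PP_j$. Choose a coordinate vector $e$ with $\E_j|\langle\bp,e\rangle|\ge\ell_j/d$, and let $A$ be the event $\langle\bp,e\rangle>0$. Since $\E_j\bp=0$, we have $\E_j[\langle\bp,e\rangle\mathbf 1_A]\ge\ell_j/(2d)$. Define
\begin{align*}
f(q)&=\PP_j(\bq=q,\ A),&y(q)&=\PP_j(\bq=q,\ A,\ J''=j),\\
g(q)&=\PP_j(\bq=q,\ A^c),&\bar y(q)&=\PP_j(\bq=q,\ A^c,\ J''=j).
\end{align*}
The clusters $f$ and $g$ are nonnegative combinations of columns of $M$, so they are fair. We have $y(q)+\bar y(q)\le\PP(\bq=q,J''=j)/W_j=x(q)$ and $|y|+|\bar y|=1-\eta_j$. Consequently,
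\[
\|y-f\|_1+\|x-y-g\|_1\le\big(\|y-f\|_1+\|\bar y-g\|_1\big)+\|x-y-\bar y\|_1=2\eta_j .
\]
Lemma~\ref{lem-repair} gives $y'$ with $\|y'-y\|_1\le2H\eta_j$ such that $y'$ and $x-y'$ are fair. We set $y_{j1}=W_jy'$ and $y_{j2}=W_j(x-y')$.

Let $F=\sum_qy'(q)\,q$. Since $|y'|\le1$, the first term of $G_j$ alone is at least $W_j\|F\|^2$. To bound $F$ from below, use $\E[\bq\mid\bp,J]=\bp+a_{\bp}$ and the Cauchy--Schwarz inequality:
\[
\sum_qy(q)\langle q,e\rangle
=\E_j\big[\langle\bp+a_{\bp},e\rangle\mathbf 1_A\big]-\E_j\big[\langle\bq,e\rangle\mathbf 1_A\mathbf 1_{J''\ne j}\big]
\ge\frac{\ell_j}{2d}-\delta_j-\sqrt{\eta_j}\,r_j .
\]
Since $|y'(q)-y(q)|\le x(q)$, the Cauchy--Schwarz inequality also gives
\[
\sum_q|y'(q)-y(q)|\,\|q\|\le\|y'-y\|_1^{1/2}\Big(\sum_qx(q)\|q\|^2\Big)^{1/2}\le\sqrt{2H\eta_j}\,\sigma_j .
\]
Hence $\sqrt{G_j/W_j}\ge\langle F,e\rangle\ge\ell_j/(2d)-\delta_j-\sqrt{\eta_j}\,r_j-\sqrt{2H\eta_j}\,\sigma_j$.
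\end{proof}

\section{The Rounding Technique}
\label{app-round}

We use the flow network of \citet{bercea} and \citet{song}. The better bound comes only from the fact that our cluster sizes need no rounding.

\begin{proof}[Proof of Lemma~\ref{lem-round}]
Let $(y_j,c_j)_j$ be the given solution. Create a node of supply $1$ for each point, a transit node $(j,i)$ for each cluster and group, and a node $j$ of demand $|y_j|$ for each cluster. Join each $p\in P^{(i)}$ to each $(j,i)$ by an arc of capacity $1$ and cost $\|p-c_j\|^2$. Join $(j,i)$ to $j$ by an arc of cost $0$, whose flow must lie between $\lfloor y_j(P^{(i)})\rfloor$ and $\lceil y_j(P^{(i)})\rceil$.

The given solution is a feasible flow. All supplies, demands and bounds are integers, so an integral flow of no larger cost can be found in polynomial time. In the corresponding clustering, cluster $j$ has exactly $|y_j|$ points. Its number of points from $P^{(i)}$ differs by less than $1$ from $y_j(P^{(i)})$, which lies in $[\beta_i|y_j|,\alpha_i|y_j|]$. The difference is zero when $y_j(P^{(i)})$ is an integer.
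\end{proof}

\end{document}
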